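# Approximating Majority CSPs: Growing Exponents and an Infinite Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem MIN-CSP(Γ), we are given n variables and weighted constraints from a fixed finite language Γ over k labels, and we seek a labeling that minimizes the weight of the violated constraints. For unique games, Gupta and Talwar rounded a linear program to get an O(log n)-approximation for every k. Unique games and 2-CNF formulas are the basic examples of *majority languages*, whose relations are preserved by a majority operation.

We show that for majority languages in general, the power of the logarithm grows linearly with k. Every majority language has an O(log^{2k} n)-approximation from a fixed level of the Sherali–Adams hierarchy. For every even k, there is one whose integrality gap is (log n)^{k/2±o(1)} at each fixed level s ≥ 3.

The growth is not an artifact of linear programming. Assume that MIN 2CNF DELETION has no constant-factor approximation in quasi-polynomial time. Then for every majority language with an unsatisfiable instance, there is another, with two more labels, that is strictly harder under reductions losing a constant factor. Under this assumption, the finite classification of Boolean minimization problems by Khanna, Sudan, Trevisan and Williamson has no finite counterpart covering all finite domains.

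## 1 Introduction

A *language* Γ is a finite set of relations on a set D of k labels. An instance I of MIN-CSP(Γ) has a set V of n variables and a set of constraints. Each constraint e applies a relation of Γ to a tuple of variables and has a weight w_e > 0. The cost of a labeling V → D is the weight of the constraints it violates, and OPT(I) is the least cost. Hidden constants and the degrees of polynomial running times may depend on Γ.

A *majority operation* is a map m: D³ → D with m(a,a,b) = m(a,b,a) = m(b,a,a) = a. We call Γ a *majority language* if some such map, applied coordinatewise, preserves all its relations. The 2-clauses form a majority language, whose problem is MIN 2CNF DELETION. So do the graphs of permutations of D, which give unique games.

Gupta and Talwar [12] gave an O(log n)-approximation for unique games, independent of k, and showed that their LP has a matching gap. Semidefinite programming gives O(√log n) for MIN 2CNF DELETION [1] and O(√(log n log k)) for unique games [5]. On two labels, Khanna et al. [14] showed that all MIN-CSPs fall into finitely many approximability classes.

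For larger domains, Dalmau, Krokhin and Manokaran [7] studied constant-factor approximability. DeHaan, Huang and Lee [8] and Kozik and Živný [18] did so for the variant with unary costs. Dalmau et al. [6] showed how to satisfy a 1 − O(ε^c) fraction of a (1−ε)-satisfiable instance of any majority language, with c = c(Γ) > 0.

These results leave room for a simple picture, in which every majority language behaves like unique games or 2-CNF formulas. We show that this picture is false.

**Our Results.** We first determine the worst-case exponent of the integrality gap, up to a constant factor.

**THEOREM 1.1.**

(a) *Let Γ be a majority language with k labels and arity at most q. A deterministic polynomial-time algorithm finds a labeling of cost O(log^{2k} n) times the value of the level-(k+q+1) Sherali–Adams relaxation.*

(b) *For every h ≥ 1 there is a majority language Γ_h, with binary relations on 2h labels, whose integrality gap is (log n)^{h±o(1)} at every fixed level s ≥ 3.*

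To compare problems under arbitrary algorithms, define the *ratio* of a labeling as its cost divided by OPT, with 0/0 = 1. A *reduction with loss λ* is a deterministic polynomial-time algorithm for one problem that may request labelings for instances of another. The ratio of its output must be at most λ times the largest ratio among the answers (taken to be 1 if there are none). We write Γ ≤ Δ if MIN-CSP(Γ) reduces to MIN-CSP(Δ) with constant loss. This includes the usual A- and AP-reductions.

**HYPOTHESIS 1.2.** *MIN 2CNF DELETION has no deterministic constant-factor approximation running in quasi-polynomial time.*

This follows from NP ⊄ DTIME(n^{polylog n}) together with the Unique Games Conjecture [15]. A recent preprint [19] announces the required NP-hardness unconditionally.

**THEOREM 1.3.** *Assume Hypothesis 1.2. For every majority language Γ that has an unsatisfiable instance, there is a majority language Γ⁺ with two more labels such that Γ ≤ Γ⁺ but not Γ⁺ ≤ Γ. The languages Γ₁ ≤ Γ₂ ≤ ⋯ form such a strictly increasing chain.*

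Under the hypothesis, there are therefore infinitely many approximability classes, and no majority language is hardest. For the chain itself we can be more precise, with no hypothesis.

**THEOREM 1.4.** *MIN-CSP(Γ_h) has a randomized polynomial-time O(log^{h/2} n)-approximation. Conversely, an O(log^a n)-approximation for it gives an O(log^{a/h} n)-approximation for MIN 2CNF DELETION.*

So the exponent h/2 cannot be lowered without lowering the exponent 1/2 of [1].

**Our Techniques.** In a general majority CSP, a label that the LP almost never uses can become forced once other variables are rounded. A new instance then appears among these rare labels. Our lower bounds use this to multiply two instances: a whole copy of one is switched on by each violated clause of the other. Self-improvement through products is classical [10]. The point here is that the product costs only two labels and keeps a majority operation.

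The algorithm handles the same phenomenon in k phases. Each phase grows balls as in [11], and stretches the constraints near their boundaries instead of deleting them. Afterwards, every variable either is labeled or has gained a usable label. The analysis uses absorbing sets and tree-shaped patterns, which come from the algebraic theory of CSPs [2, 3, 6].

## 2 Linear Programming Relaxation

The *scope* of a constraint is the set of its variables. For s ≥ q, the level-s Sherali–Adams relaxation has a distribution μ_S on D^S for each set S of at most s variables:

> minimize Σ_e w_e · Pr_{μ_scope(e)}[e is violated]
>
> subject to: μ_T is the marginal of μ_S whenever T ⊆ S.

Its value LP_s(I) is at most OPT(I).

We use this relaxation through inequalities that generalize the cycle constraints of [12]. A *pattern* of width s is a finite tree in which each node has a *bag* of at most s variables. A node may carry constraints whose scope equals its bag, and a constraint may be carried many times. A *solution* assigns to each node a labeling of its bag, so that adjacent nodes agree on common variables and all carried constraints hold. Given lengths d_e ≥ 0, the *length* d(Q) of a pattern Q is the sum over its carried constraints, with multiplicity.

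**LEMMA 2.1.** *If d_e is the probability that e is violated in a level-s solution μ, then every unsatisfiable pattern of width s has length at least 1.*

*Proof.* Root the tree and sample a labeling of the root bag from μ. Sample each child's labeling from μ conditioned on the variables shared with its parent. Each node has the correct marginal, and some carried constraint is always violated. Now take a union bound. ∎

When we say so, a pattern may also have *pins*. A pin y = b sits at a node with bag {y}, forces the label b there, and has length zero. The *root set* of a rooted pattern is the set of labelings that its solutions give to the root. We *glue* patterns by identifying one node from each, all with the same bag. Gluing preserves width and adds lengths.

**LEMMA 2.2.** *Fix s and a set of allowed pins. Let the type of a rooted width-s pattern consist of its root bag, its number of pins (at most two), and its root sets with and without the pins. The minimum length of each type can be computed in polynomial time.*

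*Proof.* Rooted patterns are generated from single nodes by gluing at the roots and by attaching a new root. These operations add lengths, and the resulting type is determined by the types of the operands and the new root bag. There are polynomially many types, so Knuth's extension of Dijkstra's algorithm [17] applies. ∎

Let A be a set of tuples closed under the majority operation m. A subset B ⊆ A *absorbs* A if m(a,b,c) ∈ B whenever a, b, c ∈ A and at least two of them lie in B. The solutions of a pattern are closed under m, and those with a prescribed labeling at one node form an absorbing subset. Absorption is preserved by projecting both sets, and by intersecting both with a closed set.

**FACT 2.3 (Helly property).** *If finitely many nonempty sets absorb A and intersect pairwise, they have a common element.*

Indeed, given three or more such sets, take by induction elements a₁, a₂, a₃ with a_i in all sets except possibly the i-th. Then m(a₁,a₂,a₃) lies in all of them.

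## 3 Rounding the Linear Program

In this section we prove Theorem 1.1(a). A *state* consists of a width s, lengths d, and a partial labeling f. Its volume is Z(d) = Σ_e w_e d_e. Call a pattern *short* if it has width s and length less than 1.

- The state is *consistent* if every short pattern with at most two pins, each of the form y = f(y), is satisfiable.
- A label b is *safe* for y if every short pattern with at most two pins, each equal to y = b, is satisfiable.

Safe labels remain safe when lengths increase or the width decreases. A *refutation* of y = b is an unsatisfiable pattern with the single pin y = b.

**LEMMA 3.1.** *If y = b has no refutation of width s+1 and length less than 1, then b is safe for y at width s.*

*Proof.* Take a short unsatisfiable pattern all of whose pins are y = b. Move its constraints to new pendant nodes, remove its pins, and add y to the bag of every original node. All original nodes must now agree on y. Attaching one pendant node with the pin y = b gives a refutation of width s+1 and the same length. ∎

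One phase of the algorithm has the following effect.

**LEMMA 3.2.** *Let (s,d,f) be a consistent state with s > q, in which every unlabeled variable has a safe label. In polynomial time we can find a consistent state (s−1, d⁺, f⁺) such that:*

1. *f⁺ extends f, and d⁺ ≥ d;*
2. *Z(d⁺) = O(log² n) · Z(d);*
3. *every variable not labeled by f⁺ has strictly more safe labels than before.*

*Proof of Theorem 1.1(a).* Solve the relaxation at level k+q+1. Let d_e be k times the violation probability of e, let s = k+q, and let f be empty. This state is consistent by Lemma 2.1.

Suppose that some y has no safe label. By Lemma 3.1, each of its k labels has a refutation of width s+1 and length less than 1. Glue these at their pinned nodes and drop the pins. The result is unsatisfiable and has length less than k, contrary to Lemma 2.1.

Now apply Lemma 3.2 k times. An unlabeled variable would have k+1 safe labels, so the final f is total. If d_e < 1 in the final state, consider the pattern with one node carrying e and a pendant singleton node for each variable of e. By consistency, any two of the pins y = f(y) can be satisfied in it. By Fact 2.3 all of them can, so f satisfies e. Hence

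cost(f) ≤ Z(d) = O(log^{2k} n) · LP_{k+q+1}(I). ∎

The rest of this section proves Lemma 3.2. All patterns below have width s.

### 3.1 The Algorithm for One Phase

A *literal* is a triple ℓ = (x,E,B), where x is a scope or a singleton and B ⊆ E ⊆ D^x. Each x has O(1) literals.

Given a set S of pins, a *witness* for ℓ from S is a pattern with root bag x and exactly one pin, taken from S. Its root set must be E without the pin and B with it. If ℓ has a witness, then B absorbs E. The *pin literal* ({y},D,{b}) has a witness of length zero from the pin y = b.

Let y₁, …, y_p be the unlabeled variables. For each such y, let E_y be its set of safe labels, and initialize P_y = E_y. We run stages i = 0, 1, …, p.

1. If i = 0, let S₀ be the set of pins y = f(y). Otherwise pick any b_i ∈ P_{y_i}, and let S_i consist of the pin y_i = b_i.
2. Let φ_i(ℓ) be the minimum d-length of a witness for ℓ from S_i, or ∞ if there is none. Choose a radius θ_i ∈ (0,1/4] as in Lemma 3.3 below. *Ball i* is the set of literals with φ_i(ℓ) ≤ θ_i.
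3. Go through the literals ({y},E,B) of ball i with y unlabeled, starting with the pin literal of y_i = b_i if i ≥ 1. If P_y ∩ B ≠ ∅, *accept* the literal and replace P_y by P_y ∩ B. Otherwise *reject* it.

The sets P_y stay nonempty, and at the end P_{y_i} = {b_i}. Consistency and safety give, for every i:

> (3.1) Every short pattern with at most two pins from S_i is satisfiable.

The *owner* of a literal is the first i whose ball contains it, if there is one. The *slack* of a literal with owner i is θ_i − φ_i(ℓ). After all stages, we stretch the constraints:

d′_e = d_e · (1 + Σ_ℓ 1/slack(ℓ)),

where the sum is over the owned literals whose first entry is the scope of e. All balls use the unstretched lengths, so the losses of different stages add and do not multiply.

Let ρ = 1/(4k). We *keep* y_i if, for every b ∉ E_{y_i}, the pin y_i = b has a refutation of d′-length at most ρ. We extend f to f⁺ by giving each kept y_i the label b_i, and we set d⁺ = d′/ρ. By Lemma 2.2, all of this takes polynomial time.

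Item 1 of Lemma 3.2 is clear. For item 3, suppose that y is not kept. Then some b ∉ E_y has no width-s refutation of d⁺-length at most 1. By Lemma 3.1, b is safe in the new state. It remains to prove item 2 and consistency.

### 3.2 Choosing the Radii

**LEMMA 3.3.** *The radii can be chosen in polynomial time so that all slacks are positive and Z(d′) = O(log² n) · Z(d).*

*Proof.* For ℓ = (x,E,B), let vol(ℓ) be the sum of w_e d_e over constraints with scope x. The total volume of all literals is O(Z(d)). In stage i, consider only the literals not yet owned, and put

U_i(θ) = Z(d)/(n+1) + Σ_{φ_i(ℓ) ≤ θ} vol(ℓ).

We have U_i(1/4) ≤ O(n) · U_i(0). So [0,1/4] contains an interval [a, a+Δ] with Δ = Ω(1/log n) and U_i(a+Δ) ≤ 2U_i(a).

Let M be twice the number of literals, and consider the M points a + jΔ/M for 1 ≤ j ≤ M. Discard a point θ if some literal has φ_i(ℓ) ∈ (θ − Δ/M, θ]. At least M/2 points remain. For a fixed ℓ, the sum of 1/(θ − φ_i(ℓ)) over remaining points θ ≥ φ_i(ℓ) is at most (M/Δ)(1 + ln M). By averaging, some remaining point θ_i satisfies

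Σ_{φ_i(ℓ) ≤ θ_i} vol(ℓ)/(θ_i − φ_i(ℓ)) ≤ (2/Δ)(1 + ln M) · U_i(a+Δ) = O(log² n) · U_i(θ_i).

Each literal has at most one owner, so Σ_i U_i(θ_i) = O(Z(d)). Summing over the stages proves the lemma. ∎

### 3.3 The New State Is Consistent

Patterns with fewer than two pins are handled by the old consistency and by safety, since d⁺ ≥ d. The next lemma therefore completes the proof of Lemma 3.2.

**LEMMA 3.4.** *Every pattern with two pins from f⁺ and d′-length less than ρ is satisfiable.*

*Proof.* For a kept variable y, take refutations of d′-length at most ρ of all its unsafe labels. Glue them at their pinned nodes and drop the pins. This gives a pattern Λ_y with root bag {y} and d′-length at most 1/4. Its root set omits every unsafe label and contains every safe one, so it equals E_y. In particular, E_y is closed under m. For y labeled by f, let E_y = D and let Λ_y be a single node.

Suppose that the lemma fails for a pattern with pins z₁ = f⁺(z₁) and z₂ = f⁺(z₂) at nodes v₁ and v₂. Glue Λ_{z₁} at v₁ and Λ_{z₂} at v₂, and drop the pins. The resulting pattern Q has d(Q) ≤ d′(Q) < 1.

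Let A be the set of solutions of Q, and let A_j consist of those that obey the j-th pin. The sets A₁ and A₂ are disjoint and absorb A. They are nonempty by (3.1).

An *occurrence* is a pair (u,ℓ), where u is a node of Q and ℓ = (x,E,B) is an owned literal such that x is the bag of u and σ(u) ∈ E for all σ ∈ A. Its *set* is {σ ∈ A : σ(u) ∈ B}, which absorbs A. The occurrence is *separating* if its set contains one of A₁, A₂ and is disjoint from the other. The pin literal at v₁ is one example.

The *time* of an occurrence whose literal ℓ has owner i is the pair (i, φ_i(ℓ)), ordered lexicographically. Choose a separating occurrence (u,ℓ) of minimum time. Write ℓ = (x,E,B), let i be its owner, and let t be its slack. By symmetry, assume that its set contains A₁ and misses A₂.

**Step I: A reference solution.** Consider the occurrences of strictly smaller time whose sets contain A₁. They are not separating, so each of these sets meets A₂. The sets also meet one another. By Fact 2.3, some σ ∈ A₂ lies in all of them.

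**Step II: Ball i reaches v₂.** Call a constraint *active* if its scope has an owned literal of slack at most t. Let Q′ be Q with the inactive constraints removed. Active constraints have d′_e ≥ d_e/t, so d(Q′) < t.

Let A′ be the set of solutions τ of Q′ with τ(u) ∈ E. It is closed under m and contains A. Let T consist of v₂ and the nodes of Q that carry inactive constraints. Consider the conditions

τ(u) ∈ B, and τ(v) = σ(v) for each v ∈ T.

Each defines an absorbing subset of A′. A solution meeting all of them would satisfy the inactive constraints and the second pin. It would thus lie both in A₂ and in the set of (u,ℓ), which is impossible. Since σ meets all the conditions of the second kind, Fact 2.3 gives a node v ∈ T such that no τ ∈ A′ has both τ(u) ∈ B and τ(v) = σ(v).

Glue a shortest witness for ℓ from S_i to Q′ at u, and root the result at v. This is a witness for a literal ℓ′ = (x′,E′,B′), where x′ is the bag of v and

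E′ = {τ(v) : τ ∈ A′},  B′ = {τ(v) : τ ∈ A′, τ(u) ∈ B}.

Its length is less than φ_i(ℓ) + t = θ_i, so ℓ′ is in ball i. The pair (v,ℓ′) is an occurrence whose set contains A₁ but not σ. By Step I, its time is not smaller than that of (u,ℓ). Hence ℓ′ has owner i and slack at most t. So v carries no inactive constraint, and v = v₂. In particular, f⁺(z₂) ∉ B′.

**Step III: A conflict inside ball i.** We claim that some ball of index at most i contains a literal ℓ″ = ({z₂},E″,B″) with

> (3.2) E″ ⊇ E_{z₂},  f⁺(z₂) ∈ B″,  B′ ∩ B″ ∩ E_{z₂} = ∅.

If z₂ was labeled by f, its pin literal in ball 0 will do.

Otherwise z₂ was kept. Since f⁺(z₂) ∉ B′, the literal ℓ′ was rejected in stage i. By safety, every literal on {z₂} in any ball has second entry containing E_{z₂}. Its third entry, intersected with E_{z₂}, therefore absorbs E_{z₂}. The set B′ ∩ E_{z₂} is nonempty, as it contains the labels that A₁ gives to v₂. The literals accepted for z₂ all contain f⁺(z₂) in their third entry. By Fact 2.3, one of those accepted before the rejection satisfies (3.2).

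By (3.2), the occurrence (v₂,ℓ″) has a set that contains A₂ and misses A₁. It is separating, so by minimality its owner is exactly i. Now glue Λ_{z₂} and shortest witnesses for ℓ′ and ℓ″ from S_i at their roots. The result has two pins from S_i and d-length at most 3/4. It is unsatisfiable by (3.2), contradicting (3.1). ∎

## 4 Multiplying Instances

Let Γ be any language over D, and let ⊥ and ⊤ be new labels. Each a ∈ D ∪ {⊥,⊤} has two *bits*: hi(a) is true when a ≠ ⊥, and lo(a) is true when a = ⊤. Thus a ∈ D exactly when hi(a) is true and lo(a) is false. The language Γ⁺ has two kinds of relations:

- for each R ∈ Γ, the *lifted* relation R⁺ = R ∪ {(⊥,…,⊥), (⊤,…,⊤)};
- every *outer* relation, meaning a binary relation given by a 2-clause on one bit of each argument.

Let Γ₁ be the language of 2-clauses, and let Γ_{h+1} = Γ_h⁺. Then Γ_h has binary relations on 2h labels.

**LEMMA 4.1.** *If Γ is a majority language, then so is Γ⁺.*

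*Proof.* Extend m to triples not contained in D as follows. If at least two arguments are ⊥, return ⊥. If at least two are ⊤, return ⊤. Otherwise return the first argument that lies in D.

This is a majority operation. It acts on each bit as the Boolean majority, so it preserves the outer relations. Given three tuples of R⁺, the same case of the definition applies in every coordinate. The output is a constant tuple of ⊥ or ⊤, one of the inputs, or m applied to three tuples of R. ∎

Let Φ be a weighted 2-CNF formula, and let I be an instance of MIN-CSP(Γ) with total weight W. We define an instance Φ⊗I of MIN-CSP(Γ⁺). It contains the variables of Φ, whose truth values are read from their lo bits. For each clause c = (p ∨ p′) of Φ, it also contains:

- a fresh copy of I, with relations lifted and weights multiplied by w_c;
- for each variable z of this copy, two *links* (p ∨ hi(z)) and (p′ ∨ ¬lo(z)), each of weight w_c W.

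**LEMMA 4.2.**

(a) *From a labeling F of Φ⊗I we can find, in polynomial time, an assignment β for Φ and a labeling g of I with cost(β) · cost(g) ≤ cost(F).*

(b) *OPT(Φ⊗I) = OPT(Φ) · OPT(I).*

(c) *LP_s(Φ⊗I) ≤ LP_{2s}(Φ) · LP_s(I) for s ≥ max(2,q).*

*Proof.* For (a), read β from the lo bits, and let c be a clause that β violates. If all links of c hold, its copy of I is labeled within D. This gives a labeling g_c of I, and the copy costs w_c · cost(g_c). If a link fails, F pays at least w_c W, which is at least w_c · cost(g_c) for an arbitrary labeling g_c. Take g to be the cheapest g_c, or any labeling if β violates no clause.

Conversely, given β and g, label the variables of Φ by ⊥ and ⊤ according to β. Label the copy for (p ∨ p′) entirely by ⊥ if p is true, entirely by ⊤ if only p′ is true, and by g otherwise. All links hold. A lifted constraint fails exactly when β violates its clause and g violates the original constraint. The cost is cost(β) · cost(g), which with (a) proves (b).

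In this construction, each label depends on at most two variables of Φ and one variable of I. Applying it to independent samples from local distributions for Φ and I proves (c). ∎

Write Φ¹ = Φ and Φ^{h+1} = Φ⊗Φ^h. Then Φ^h is an instance of MIN-CSP(Γ_h) with optimum OPT(Φ)^h.

### 4.1 Rounding the Languages Γ_h

For these languages we can improve on Section 3. We use either the level-3 LP or the SDP obtained from it by requiring the matrix of probabilities Pr[y = a and z = b] to be positive semidefinite. As usual, we ignore the arbitrarily small additive error in solving an SDP.

For weighted 2-CNF formulas, the SDP can be rounded with loss α₁(n) = O(√log n) [1]. The LP can be rounded with loss α₁(n) = O(log n log log n). To see this, give the implication p → p′ the length Pr[p ∧ ¬p′]. These lengths obey the triangle inequality, and the round-trip distance between a variable and its negation is at least 1. So the rounding of symmetric directed multicuts in [9] applies.

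**LEMMA 4.3.** *If either relaxation can be rounded with loss α_h(n) for Γ_h, then the same relaxation can be rounded with loss α₁(2n) · (α_h(n) + 2) for Γ_{h+1}.*

*Proof.* Let D be the domain of Γ_h. Let μ be a solution of value Z for an instance of MIN-CSP(Γ_{h+1}). For a lifted constraint e on variables (y_e, z_e), let ε_e be its violation probability, and let δ_e = Pr[y_e ∈ D]. Form an instance J of MIN-CSP(Γ_h) from the unlifted versions of these constraints, with weights w_e δ_e.

We build a fractional solution for J by correlated sampling, as in [16]; compare the normalization in [5]. For a set S of at most three variables, draw an infinite sequence of independent samples from μ_S. Give each variable the first label in D that it receives, or a fixed default label if there is none.

These distributions have consistent marginals. Positive semidefiniteness is also preserved. For finitely many samples, the new matrix is the Gram matrix of sums of tensor products of the old vectors, and we may pass to the limit.

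Suppose that δ_e > 0, and consider the first sample in which y_e or z_e lies in D. It violates e with probability at most ε_e/δ_e. If it satisfies e, both variables take their labels from it and satisfy the unlifted constraint. So J has fractional value at most Z, and we can find a labeling g of J with cost at most α_h(n)Z.

Now form a 2-CNF formula on the 2n bits of the variables. It contains:

1. the outer constraints, with their weights;
2. for each lifted e, clauses of weight w_e expressing hi(y_e) = hi(z_e) and lo(y_e) = lo(z_e);
3. for each lifted e whose unlifted version g violates, the clause ¬hi(y_e) ∨ lo(y_e), of weight w_e;
4. for each y, the clause ¬lo(y) ∨ hi(y), with prohibitively large weight.

The solution μ induces a fractional solution for this formula. It pays at most 2Z on the first two groups together, at most α_h(n)Z on the third, and nothing on the fourth. Round it with loss α₁(2n). Label y by ⊥ if both its bits are false, by ⊤ if both are true, and by g(y) otherwise. Each violated constraint is paid for by one of its own violated clauses. ∎

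*Proof of Theorem 1.4.* Lemma 4.3 for the SDP gives α_h(n) = O(log^{h/2} n). For the converse, let Φ have n variables and OPT(Φ) > 0; satisfiable formulas are solved exactly. After merging repeated clauses, Φ^h has n^{O(h)} variables. Repeated use of Lemma 4.2 turns a labeling of Φ^h with ratio r into h assignments for Φ whose ratios have product at most r. The best of them has ratio at most r^{1/h}. ∎

### 4.2 The Integrality Gap of the LP Relaxation

We need a formula whose gap survives any fixed number of levels. The construction below follows Charikar, Makarychev and Makarychev [4], with a smoothing step as in [20].

**LEMMA 4.4.** *For each fixed s ≥ 2 and all large n, there is a 2-CNF formula Φ with n variables and O(n) unit-weight clauses such that OPT(Φ) ≥ n and LP_s(Φ) = O(n log log n / log n).*

*Proof.* By [12, Section 3.3], there is a graph with n vertices, O(n) edges and girth g = Ω(log n), in which every 2-coloring leaves at least n edges monochromatic. Let Φ express, with two clauses per edge, that adjacent vertices differ. We write colors as ±1.

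Put L = ⌊g/s²⌋ and ε = (2 ln L)/L. For |S| ≤ s, let F_S consist of S and all paths of at most L edges between vertices of S. Each pair has at most one such path. So F_S has fewer than g edges and is a forest. Delete each of its edges independently with probability ε, and give each component a uniformly random proper coloring. Let ν_S be the resulting distribution on the colors of S.

For T ⊆ S, couple the deletions in F_T and F_S. They induce the same components and parities on T, unless a path of more than L edges between two vertices of T survives. Hence ν_T is within total variation distance η = s²(1−ε)^L ≤ s²/L² of the marginal of ν_S.

Let χ_T be the product of the colors in T, let c_T be its expectation under ν_T, and put κ = 2^{s+1}η. Define

μ_S(x) = 2^{−|S|} · (1 + (1−κ) Σ_{∅≠T⊆S} c_T χ_T(x)).

These functions sum to 1 and have consistent marginals. Each c_T is within 2η of the expectation of χ_T under ν_S, so μ_S(x) ≥ κ2^{−|S|} + (1−κ)(ν_S(x) − 2η) ≥ 0. An edge T has c_T = −(1−ε). It is thus monochromatic with probability at most (ε+κ)/2 = O(log log n / log n). ∎

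*Proof of Theorem 1.1(b).* Lemma 4.3 bounds the gap by O((log n log log n)^h). For the lower bound, take Φ from Lemma 4.4 at level 2s. The instance Φ^h has O(n^h) variables. By Lemma 4.2, its gap at level s is Ω((log n / log log n)^h). ∎

## 5 The Hierarchy Is Strict

A reduction from Γ⁺ to Γ would let us multiply by Φ again and again without enlarging the language. The next theorem makes this precise. Here N denotes the size of the input.

**THEOREM 5.1.** *Let Γ be any language that has an unsatisfiable instance and a deterministic polynomial-time polylogarithmic approximation. Suppose that MIN-CSP(Γ⁺) reduces to MIN-CSP(Γ) with loss O(log^γ N), where γ ≥ 0. Then:*

(a) *for every ε > 0, MIN 2CNF DELETION has a polynomial-time O(log^{γ+ε} N)-approximation;*

(b) *if γ = 0, it has a deterministic constant-factor approximation in quasi-polynomial time.*

*Proof.* Let Φ be an unsatisfiable formula of size N, and let t ≥ 1. For 0 ≤ j ≤ t, define a procedure Solve_j on instances I of MIN-CSP(Γ).

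1. Run the polylogarithmic approximation on I. If j = t or the labeling found has cost zero, return it.
2. Otherwise run the reduction on Φ⊗I, answering its requests with Solve_{j+1}. Split its output into β and g by Lemma 4.2(a). Record β and return g.

We run Solve₀ on a fixed unsatisfiable instance and output the best recorded assignment. Let b be its ratio.

A call on an instance of size M makes (NM)^{O(1)} requests, each of size (NM)^{O(1)}. So for some constant c, the total time and all instance sizes are at most N_t = N^{c^t}. Let α ≥ 1 and λ bound the approximation ratio and the loss on instances of this size, and put K = α^{1/t}.

We claim that b ≤ λK. Suppose not, and let r_j be the largest ratio of an answer returned by Solve_j, or 1 if there is none. Step 2 is reached only when OPT(I) > 0. In that case Lemma 4.2 gives

> (5.1) ratio(β) · ratio(g) ≤ λ r_{j+1}.

Since ratio(β) ≥ b > λK, we get r_j ≤ max(1, r_{j+1}/K) for j < t. As r_t ≤ K^t, it follows that r₁ ≤ K. The initial call reaches Step 2, where (5.1) gives b ≤ λr₁ ≤ λK. This contradiction proves the claim.

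If the approximation has ratio O(log^a n), then K = O(log^{a/t} N), with a hidden constant independent of t. A constant t ≥ a/ε gives (a). Taking t = ⌈log log N⌉ makes K = O(1) and N_t quasi-polynomial, which gives (b). ∎

*Proof of Theorem 1.3.* By Lemma 4.1, Γ⁺ is a majority language. Let Φ₀ consist of the unit-weight clauses (v ∨ v) and (¬v ∨ ¬v), so that every assignment costs 1. By Lemma 4.2, the map I ↦ Φ₀⊗I shows that Γ ≤ Γ⁺. Theorem 1.1(a) gives Γ a polylogarithmic approximation. If Γ⁺ ≤ Γ, then Theorem 5.1(b) contradicts Hypothesis 1.2. ∎

Finally, the product shows that the alphabet-independent guarantee of [12] fails badly for majority constraints. This needs only the PCP theorem.

**COROLLARY 5.2.** *Assume NP ⊄ DTIME(n^{polylog n}). Consider instances in which k, the binary relations, and a majority operation preserving them are all part of the input. For some absolute constant c > 0, no polynomial-time algorithm has ratio 2^{ck} · polylog(n) on these instances.*

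*Proof.* For some δ > 0, given an unweighted 2-CNF formula Φ of size N and a number z > 0, it is NP-hard to distinguish OPT(Φ) ≤ z from OPT(Φ) ≥ (1+δ)z [13]. Take h = ⌈log N⌉. Then Φ^h has quasi-polynomial size, k = 2h labels, and gap (1+δ)^h. If 2^{2c} < 1+δ, this gap exceeds the stated ratio for large N. ∎

### 5.1 Conclusions and Future Directions

For majority languages on k labels, we showed that the worst exponent of the Sherali–Adams gap, at large fixed levels, lies between ⌊k/2⌋ and 2k. We have not determined the constant. Our rounding also uses the Helly property for pairs, and it does not establish a linear exponent for near-unanimity operations of higher arity. It would be interesting to know whether the gap exponent of every majority language is an integer, and whether it can be computed from the language.
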